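# Incomparability, Sampling, and Five Eighths: Building Partial Orders with Few Classifier Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A general model for learning partial orders, introduced for quantifier scoping, runs a soft ternary classifier on every pair of items and then builds an order with at least 1/3 of the optimal weight. We ask what can be guaranteed when most pairs are never classified. For arbitrary pairwise probabilities on $n$ items, the answer as $n$ grows is exactly 5/8. For every fixed $\eta>0$, a randomized decoder with $O(n)$ time and classifier calls attains $5/8-\eta$ of the optimum in expectation, returning its order in compact form. No decoder with $o(n^2)$ calls attains $5/8+\eta$. We also determine the best guarantee as a function of the optimum, and the best ratio when a constant fraction of the pairs is classified in expectation.

## 1 Introduction

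The instruction *append a tag to every line* does not say whether all lines receive the same tag. That depends on which quantifier outscopes the other. In a longer instruction such as (1), some quantifiers do not interact at all.

1. *Append a tag to every line, and give each file a header.*

Manshadi, Gildea and Allen (2013), henceforth **MGA13**, therefore represent a scoping as a partial order, and propose a general model for learning such orders. A classifier gives each pair of items three probabilities, one for each direction and one for incomparability. A decoder then seeks the partial order of greatest total weight.

MGA13 give a 1/3-approximation, which they describe as an $n\log n$ algorithm. Its second step, however, sums over all pairs, so the classifier must already have been called quadratically many times. This is harmless for a sentence, but it limits the general model. What could a decoder guarantee if it had only $n\log n$ *calls*?

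For total orders, a near-linear number of calls gives a near-optimal solution (Ailon, 2012). We show that incomparability changes this. The best ratios as $n\to\infty$ are as follows.

| Expected number of calls | Best ratio |
|---|---|
| $o(n)$ | $1/3$ |
| any budget that is $\omega(n)$ and $o(n^2)$ | $5/8$ |
| a fraction $\beta$ of all pairs, $0<\beta\le 1/2$ | $5/8+3\beta/4$ |

Thus $n^{1.99}$ calls give the same limiting ratio as $n\log n$. Our work has two parts.

- We raise MGA13's ratio from 1/3 to $5/8-\eta$ while reading only linearly many pairs (Sect. 3). The key is an inequality among six partial orders, which rests on a stability property of transitive reductions.
- We prove matching limits for all decoders, including adaptive ones with unlimited computation (Sect. 4).

The results concern the general model, and their constants are too large for sentence-sized inputs.

## 2 Task definition

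Let $V$ be a set of $n$ nodes and let $N=\binom n2$. We identify a partial order with a transitive directed acyclic graph, or **TDAG**. The label $\delta_G(u,v)$ is $+$ if $(u,v)\in G$, is $-$ if $(v,u)\in G$, and is $\epsilon$ otherwise.

The input gives each pair a probability distribution $p_{u,v}$ on $\{+,-,\epsilon\}$, where reversing the pair exchanges $+$ and $-$. As in MGA13's algorithm, no consistency between different pairs is assumed. A **call** reveals the distribution of one pair. A **decoder** is a randomized algorithm that makes calls and outputs a TDAG. It is **non-adaptive** if it chooses all its calls in advance. Calls and arithmetic operations take unit time.

An edge of a TDAG is a **cover** if no longer directed path joins its ends. The covers form the transitive reduction. Deleting any set of covers leaves a TDAG, because an edge required by transitivity is never a cover.

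### 2.1 Evaluation metrics

The **weight** of $G$ is

$$W(G)=\sum_{\{u,v\}}p_{u,v}(\delta_G(u,v)).$$

Its **score** is $W(G)/N$, and $OPT$ is the highest score of a TDAG. If $p$ gives the marginals of the true order, the score is the expected fraction of correctly labeled pairs. A decoder has **ratio** $\rho$ if its expected score is at least $\rho\cdot OPT$ on every input.

A total order, its reverse and the empty order have scores summing to 1. Hence $OPT\ge1/3$, and ratio 1/3 needs no calls. Our finer guarantee uses the function

$$s(c)=\max\left\{\frac13,\ \frac c2+\frac1{12},\ c-\frac14\right\}.\tag{1}$$

We have $s(c)\ge5c/8$, by the second term for $c\le2/3$ and by the third for $c\ge2/3$.

Below, $\eta>0$ is small and $O(\cdot)$ hides only absolute constants, unless subscripted. We prove bounds with error $O(\eta)$ and then rescale $\eta$. We assume $n\ge1/\eta$, since smaller inputs can be solved exhaustively. A partition of $V$ is **fine** if its parts have at most $\lceil\eta n\rceil$ nodes. At most $\eta n^2/2$ pairs then lie within parts.

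## 3 Our framework

### 3.1 Decoding with templates

A linear-time decoder cannot list quadratically many edges, so its output must be compact. A **$k$-template** consists of a TDAG $Q$ on the **types** $[k]=\{1,\dots,k\}$ and a map $\tau:V\to[k]$. It represents the TDAG with labels $\delta_Q(\tau(u),\tau(v))$. Nodes of one type are incomparable.

Put $f^Q_{u,v}(i,j)=p_{u,v}(\delta_Q(i,j))$ for $u\ne v$, and $f^Q_{v,v}=0$. The weight of a template is

$$\Phi(Q,\tau)=\sum_{\{u,v\}}f^Q_{u,v}(\tau(u),\tau(v)).$$

Figure 1 approximately maximizes $\Phi$, using the sampling technique of Goldreich, Goldwasser and Ron (1998).

> 1. Take a fine partition of $V$ into $h=\lceil1/\eta\rceil$ batches. Set $m=\lceil\eta^{-2}\ln 2k\rceil$.
> 2. For each batch $b$, draw a multiset $X_b$ of $m$ independent uniform nodes of $V$. Call all pairs between the batch and $X_b$.
> 3. For every $Q$ and every choice of guesses $g_b:X_b\to[k]$, form a candidate. It gives each $v$ in batch $b$ the least type $i$ maximizing $\sum_{x\in X_b}f^Q_{v,x}(i,g_b(x))$.
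> 4. There are at most $M=2^{k^2}k^{hm}$ candidates. Call $\lceil\eta^{-2}\ln 2M\rceil$ independent uniform pairs, and output the candidate that does best on them.

Figure 1: The template decoder.

**Lemma 1** *The decoder is non-adaptive, takes time $O_{k,\eta}(n)$, and makes $O(n\eta^{-2}\ln 2k)+\mathrm{poly}(k,1/\eta)$ calls. Its output satisfies $\mathbb E\,\Phi\ge\max\Phi-O(\eta n^2)$. The same holds for any payoffs $f^Q_{u,v}(i,j)=f^Q_{v,u}(j,i)\in[0,1]$ computable in time $O_k(1)$ from one call.*

*Proof.* The resource bounds are immediate. We use a standard consequence of Hoeffding's lemma: among $k$ averages, each of $m$ independent $[0,1]$ variables, the largest absolute deviation from the mean has expectation at most $\sqrt{\ln(2k)/(2m)}$.

Let $(Q,\tau_0)$ be optimal. Obtain $\tau_b$ from $\tau_{b-1}$ by reassigning batch $b$ as in step 3, with $g_b$ the restriction of $\tau_{b-1}$ to $X_b$. Then $(Q,\tau_h)$ is a candidate, and $\tau_{b-1}$ is independent of $X_b$.

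For $v$ in batch $b$, the sample estimates the $k$ numbers

$$\mu_v(i)=\frac1n\sum_{x\in V}f^Q_{v,x}(i,\tau_{b-1}(x))$$

with expected maximum error at most $\eta$. Reassigning $v$ therefore lowers $\mu_v$ by at most $2\eta$ in expectation. The change in $\Phi$ is $n$ times the sum of the changes in the $\mu_v$, up to an error of 2 for each pair within the batch. The expected loss over all batches is thus at most $3\eta n^2$. By the same deviation bound, step 4 loses at most $2\eta N$ more. ∎

It remains to show that a good template with boundedly many types exists.

### 3.2 Dealing with covers

Templates cannot approximate every TDAG, since any set of edges from one half of $V$ to the other is transitive. Such freedom among covers is the only obstacle. The next lemma is a finite form of a known property of poset limits (Janson, 2011; Hladký et al., 2015).

We use the regularity lemma (Szemerédi, 1978) in its standard form with an initial partition. A pair of node sets is **$\theta$-regular** if passing to subsets, each of relative size at least $\theta$, changes its edge density by at most $\theta$. For all $\theta,h$ there is a $K$ with the following property. Given a graph on $n\ge K$ nodes and an initial partition into at most $h$ parts, there is a partition $V_0,\dots,V_r$ with $r\le K$ such that:

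- $|V_0|\le\theta n$;
- $V_1,\dots,V_r$ have equal size, and each lies within an initial part;
- all but $\theta r^2$ pairs of these $r$ classes are $\theta$-regular.

**Lemma 2** *For every $\eta$ there is a $k$ such that every TDAG $G$ has a $k$-template $P$ with the following properties. Its types form a fine partition. Except for $O(\eta n^2)$ pairs, every pair either has the same label in $G$ and $P$, or is a cover of $P$ and incomparable in $G$.*

*Proof.* Cut a topological order of $G$ into a fine partition of at most $\lceil1/\eta\rceil$ intervals. Apply the regularity lemma to the underlying undirected graph, with $\theta=\eta$. (If $n<K$, simply take $P=G$.)

Write $i\Rightarrow j$ if $V_i$ lies in an earlier interval than $V_j$ and the pair is regular with density at least $2\eta$. Let $Q$ be the transitive closure of $\Rightarrow$, with type 0 isolated. This defines $P$.

Suppose a $\Rightarrow$-path of length at least two leads from $i$ to $j$. By regularity, all but an $\eta$ fraction of the nodes $u\in V_i$ have $G$-edges to at least an $\eta$ fraction of the next class on the path.

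Now suppose $u$ has edges to at least an $\eta$ fraction of $V_a$, and $a\Rightarrow b$. By transitivity, these successors have no edge to any non-successor of $u$ in $V_b$. By regularity, the non-successors form less than an $\eta$ fraction of $V_b$. Induction along the path shows that $(V_i,V_j)$ has density at least $(1-\eta)^2\ge1-2\eta$.

Discard the $O(\eta n^2)$ pairs that meet $V_0$, lie within an interval, or lie in an irregular pair of classes. The remaining pairs of classes are of three kinds. If they are incomparable in $Q$, their density is below $2\eta$. If they form a non-cover edge of $Q$, their density is at least $1-2\eta$. If they form a cover, each node pair has label $+$ or $\epsilon$ in $G$, and both are permitted. ∎

Let $F$ be the set of covers of $P$. Define its **relaxed weight** by crediting each cover with both permitted labels:

$$U=W(P)+\sum_{(u,v)\in F}p_{u,v}(\epsilon).$$

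When $G$ is optimal, Lemma 2 gives

$$U\ge N\cdot OPT-O(\eta n^2).\tag{2}$$

### 3.3 Six partial orders

Keeping all covers or deleting all of them will give the term $c-1/4$ in Eq. (1). Together with the baseline 1/3, that yields only ratio 4/7. For the middle term, we show that a dense transitive reduction is nearly layered.

Given **levels** $\ell:V\to\{0,\dots,4\}$, call an edge $(u,v)$ **good** if $\ell(v)=\ell(u)+1$, and **bad** otherwise.

**Lemma 3** *Let $F$ be the set of covers of a TDAG. There are levels for which the set $B$ of bad covers satisfies*

$$|F|+|B|\le n^2/4.$$

*For a template, the levels depend only on types.*

*Proof.* Let $z$ have maximum total degree $\Delta$ in $F$. Let $A$ be its in-neighbors and $C$ its out-neighbors in $F$, and let $T=V\setminus(A\cup C)$. Give $A$ level 1 and $C$ level 3. Give $x\in T$

- level 0 if some cover leads from $x$ into $A$;
- level 4 if some cover leads from $C$ to $x$;
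- level 2 otherwise.

The first two cases are exclusive by acyclicity. Nodes of one type have the same neighbors, so they receive the same level.

No cover lies within $A\cup C$. It would form a triangle with $z$, and in an acyclic triangle two edges bypass the third.

Every cover between $x\in T$ and $A\cup C$ is good. At level 2 this holds by definition. At level 0, choose a cover $(x,a)$ with $a\in A$. A cover $(a',x)$ with $a'\in A$ would give the path $a',x,a,z$, bypassing the cover $(a',z)$. A cover $(x,c)$ with $c\in C$ would be bypassed by $x,a,z,c$. A cover $(c,x)$ would close a cycle. Only covers from $x$ into $A$ remain. Level 4 is symmetric.

Thus every cover has an end in $T$, and every bad cover has two. Hence

$$|F|+|B|\le\sum_{x\in T}\deg_F(x)\le\Delta(n-\Delta)\le n^2/4.\qquad∎$$

The final count is the one in Füredi's (2015) stability proof for triangle-free graphs. The five levels additionally control the directions of the edges.

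**Theorem 1** *For every $\eta>0$, a non-adaptive decoder with $O_\eta(n)$ time and calls outputs a template of expected score at least $s(OPT)-\eta$. In particular, ratio $5/8-\eta$ is attainable with such resources.*

*Proof.* Take $P$ from Lemma 2 for an optimal $G$, and take levels from Lemma 3. Define four more templates on the same types.

- $P^-$ is $P$ with its covers deleted.
- $R_1$ is a total order of the types in which levels are nondecreasing.
- $R_2$ reverses $R_1$ within each level and leaves different levels incomparable.
- $R_3$ has all edges from higher to lower levels, except the reversals of good covers of $P$.

$R_3$ is transitive, because the omitted edges drop one level while any two-edge path drops at least two. Orient each pair of distinct types as in $R_1$. Its labels are:

| Pair | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|
| same level | $+$ | $-$ | $\epsilon$ |
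| different levels, not a good cover | $+$ | $\epsilon$ | $-$ |
| good cover | $+$ | $\epsilon$ | $\epsilon$ |

A pair in either of the first two rows contributes exactly 1 to the sum of the three weights. For a cover $e$, put $r_e=p_e(+)+2p_e(\epsilon)\le2$. Then

$$\sum_{i=1}^3W(R_i)\ge N-|F\setminus B|+\sum_{e\in F\setminus B}r_e-O(\eta n^2).$$

By the definition of $U$,

$$2W(P)+W(P^-)=3U-\sum_{e\in F}r_e.$$

When we add these, the terms $r_e$ of the good covers cancel. Since $|F\setminus B|+2|B|\le n^2/4=N/2+O(\eta n^2)$, we obtain

$$2W(P)+W(P^-)+\sum_{i=1}^3W(R_i)\ge3U+\frac N2-O(\eta n^2).\tag{3}$$

The left side is a sum of six weights. By Eq. (2), one of these templates has score at least $OPT/2+1/12-O(\eta)$.

Next,

$$W(P)+W(P^-)\ge2U-|F|\ge2U-n^2/4,$$

so $P$ or $P^-$ has score at least $OPT-1/4-O(\eta)$. Finally, one of $R_1$, its reverse and the empty order has score at least $1/3-O(\eta)$.

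Some $k$-template therefore has score at least $s(OPT)-O(\eta)$, and Lemma 1 applies. The ratio follows from $s(c)\ge5c/8$ and $OPT\ge1/3$. ∎

### 3.4 Reducing the number of calls

The regularity lemma makes the number of calls per node in Theorem 1 a tower function of $1/\eta$. For the ratio alone, a polynomial suffices.

**Theorem 2** *A non-adaptive decoder attains ratio $5/8-\eta$ with $O(\eta^{-14}n)+2^{O(\eta^{-12})}$ calls and time $O_\eta(n)$.*

*Proof.* By Lemma 1, it suffices to find a template with $2^{O(\eta^{-12})}$ types and score at least $\frac58OPT-O(\eta)$.

Let $a$ be the adjacency matrix of an optimal $G$. Cut a topological order into intervals as in Lemma 2. The weak regularity lemma (Frieze and Kannan, 1999) refines any partition, multiplying the number of parts by at most $2^{O(\theta^{-2})}$, so that the matrix $w$ of block averages of $a$ satisfies

$$\Big|\sum_{u\in X,\,v\in Y}\big(a(u,v)-w(u,v)\big)\Big|\le\theta n^2\quad\text{for all }X,Y\subseteq V.\tag{4}$$

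Apply it with $\theta=\eta^6$, and use the parts as types. Let $H$ consist of the pairs $(u,v)$ with $u$ in an earlier interval than $v$ and $\eta\le w(u,v)\le1-\eta$. This acyclic graph will replace $F$.

**Few bypasses.** An $r$-bypass is a path $u_0,\dots,u_r$ in $H$ with $(u_0,u_r)\in H$. For $r\in\{2,3\}$, transitivity gives

$$\sum_{u_0,\dots,u_r}a(u_0,u_1)\cdots a(u_{r-1},u_r)\big(1-a(u_0,u_r)\big)=0.$$

Replace $a$ by $w$ one factor at a time. With the other variables fixed, the remaining factors form a product of $[0,1]$-valued functions of the two endpoints separately. So Eq. (4) bounds each change by $\theta n^{r+1}$. Each $r$-bypass contributes at least $\eta^{r+1}$ to the resulting sum. There are therefore at most $4\eta^2n^{r+1}$ of them.

**Levels.** Choose $z$ uniformly, and define $A,C,T$ from $H$ as in Lemma 3. Give $A$ and $C$ levels 1 and 3. An edge within $A\cup C$ forms a 2-bypass with $z$, so the expected number of such edges is $O(\eta^2n^2)$.

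For $x\in T$, let $d_0$ count the edges from $x$ to $A$, and $d_4$ those from $C$ to $x$. Let $d_2$ count those from $A$ to $x$ or from $x$ to $C$. Give $x$ the least level $j\in\{0,2,4\}$ maximizing $d_j$. Levels then depend only on types.

Acyclicity gives $d_0d_4=0$. Hence the number of bad edges between $x$ and $A\cup C$ is

$$\min(d_0+d_4,\,d_2)\le\sqrt{(d_0+d_4)d_2}.$$

Each pair of edges counted by this product gives a 3-bypass, of one of the forms

$$(a',x,a'',z),\quad(x,a',z,c'),\quad(a',z,c',x),\quad(z,c',x,c''),$$

with $a',a''\in A$ and $c',c''\in C$. The products thus sum to at most $16\eta^2n^4$ over all $z,x$. By Cauchy–Schwarz, the expected number of bad edges between $T$ and $A\cup C$ is at most $4\eta n^2$. Also,

$$\mathbb E\sum_{x\in T}\deg_H(x)=\sum_{x\in V}\deg_H(x)\Big(1-\frac{\deg_H(x)}n\Big)\le\frac{n^2}4.$$

The sum over $T$ counts edges within $T$ twice and edges between $T$ and $A\cup C$ once. So we can fix $z$ such that the set $B$ of bad edges of $H$ satisfies

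$$|H\setminus B|+2|B|\le n^2/4+O(\eta n^2).\tag{5}$$

**Templates.** Choose independent uniform representatives of the types. Let $P$ order the types as $G$ orders their representatives. Define $R_1,R_2,R_3$ as before, with $H$ in place of $F$.

Now modify $R_2$. With probability 1/2, add all edges from level 0 to 1 and from level 2 to 3. Otherwise add those from level 1 to 2 and from level 3 to 4. Either result is a disjoint union of chains of types. We bound

$$Z=\mathbb E\big[5W(P)+W(R_1)+W(R_2)+W(R_3)\big]-5W(G)$$

pair by pair. Pairs within intervals contribute at least $-O(\eta n^2)$ in total.

For any other pair, let $\pi$ be the probability that $P$ and $G$ label it differently. In a forward block of density $w$, this is $1-w$ on edges of $G$ and $w$ on non-edges. Its block average is $2w(1-w)$, which is at most 1/2, and at most $2\eta$ outside $H$. There are three cases.

- If the levels are not adjacent, the $R_i$ use each label once. The pair contributes at least $1-5\pi$.
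- If the levels are adjacent but the pair is not a good edge of $H$, the $R_i$ use each label at least 1/2 times in expectation. It contributes at least $1/2-5\pi$.
- On a good edge of $H$, the $R_i$ use each of $+$ and $\epsilon$ 3/2 times in expectation. It contributes at least $-\max(0,5\pi-3/2)$.

In the last case, the block average of the loss is

$$w\max(0,\tfrac72-5w)+(1-w)\max(0,5w-\tfrac32)\le1.$$

Indeed, if both terms are positive their sum is $10w(1-w)-3/2\le1$, and either term alone is at most $49/80$.

Put $y=n^2/4-|H\setminus B|$. At most $n^2/4$ pairs join an odd level to an even level. So $y\ge0$, and at most $y$ pairs fall in the second case. Using Eq. (5),

$$\begin{aligned}Z&\ge N-\frac y2-2|H\setminus B|-\frac52|B|-O(\eta n^2)\\&\ge2y-\frac y2-\frac{5y}4-O(\eta n^2)\ \ge\ -O(\eta n^2).\end{aligned}$$

Some template therefore has weight at least $\frac58W(G)-O(\eta n^2)$. ∎

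## 4 Hard instances

Decoders in this section may be adaptive, use unlimited computation, and output any TDAG. A budget bounds the expected number of calls on every input.

**Theorem 3** *(a) Fix $c\in[1/3,1]$. Every decoder with $o(n^2)$ calls has inputs with $OPT\ge c-o(1)$ on which its expected score is at most $s(c)+o(1)$. In particular, its ratio is at most $5/8+o(1)$.*

*(b) Every decoder with $o(n)$ calls has ratio at most $1/3+o(1)$.*

*Proof.* (a) Split $V$ into near-equal halves $X,Y$, and fix $t\in[1/3,1/2]$ and $q\in[1/3,1]$. Give each pair within a half probability $q$ on $\epsilon$ and $(1-q)/2$ on each direction. For each $(x,y)\in X\times Y$, independently draw a label from $(+,-,\epsilon)$ with probabilities $(t,1-2t,t)$. Put all of $p_{x,y}$ on that label.

The cross pairs labeled $+$ form a TDAG. With probability $1-o(1)$ its score shows that

$$OPT\ge q/2+t-o(1).\tag{6}$$

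Now consider a decoder with budget $\beta N$. A pair within a half earns at most $q$. Given the decoder's coins and all the answers it receives, each uncalled cross pair still has its original distribution. Such a pair earns at most $t$ in expectation, and a called pair earns at most 1. Thus

$$\mathbb E[\text{score}]\le q/2+t/2+(1-t)\beta+o(1).\tag{7}$$

Conditioning on Eq. (6) changes this expectation by $o(1)$. Hence some fixed input satisfies both bounds.

Take $\beta=o(1)$ and choose the parameters as follows.

| Range of $c$ | $t$ | $q$ | Limit in Eq. (7) |
|---|---|---|---|
| $[1/3,1/2]$ | $1/3$ | $1/3$ | $1/3$ |
| $[1/2,2/3]$ | $c-1/6$ | $1/3$ | $c/2+1/12$ |
| $[2/3,1]$ | $1/2$ | $2c-1$ | $c-1/4$ |

At $c=2/3$ the ratio is at most $(5/12)/(2/3)+o(1)=5/8+o(1)$.

(b) Put each node independently and uniformly on one of three levels, with all edges from lower to higher levels. Let $p$ report these labels with certainty, so $OPT=1$. Even if each call reveals the levels of both its nodes, a pair of untouched nodes has a uniform label. In expectation, all but an $o(1)$ fraction of the pairs are of this kind. ∎

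The instance for $c=1$ consists of the exact labels of one TDAG. So even with a perfect classifier, the best pairwise accuracy that subquadratically many calls can guarantee is 3/4 in the limit.

The same construction gives the exact value of further calls.

**Theorem 4** *For fixed $0<\beta\le1/2$, the best ratio with an expected budget of $\beta N$ calls tends to $5/8+3\beta/4$.*

*Proof.* Eqs. (6) and (7), with $t=1/2$ and $q=1/3$, show that no higher limit is possible.

To attain it, change the payoff in Lemma 1 on each cover of $Q$ to $\max\{p_{u,v}(+),p_{u,v}(\epsilon)\}$. By Lemma 2, the maximum of the new $\Phi$ is at least $N\cdot OPT-O(\eta n^2)$. Run Figure 1, then call every pair whose types form a cover of the chosen $Q$. Delete its edge if $\epsilon$ is the better label. The result is a TDAG of weight $\Phi(Q,\tau)$. By Lemma 3, this takes at most $n^2/4+O_\eta(n)=(1/2+o(1))N$ calls.

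Use this decoder with probability $2\beta-\eta$, and that of Theorem 1 otherwise. For large $n$ the budget is met, and the ratio is at least

$$2\beta+\tfrac58(1-2\beta)-O(\eta)=\tfrac58+\tfrac34\beta-O(\eta).\qquad∎$$

## 5 Related work

MGA13 adapt the greedy ranking method of Cohen et al. (1999). We know of no earlier bounds for their objective under a limit on calls. Irmai et al. (2025) give a factor-4 approximation for partial orders and preorders with arbitrary signed weights. That objective is different, and their algorithm reads every weight.

Saving calls is well studied for other outputs. Ailon and Mohri (2008) rank with $O(n\log n)$ expected calls, and Ailon (2012) approaches the optimal ranking loss with a near-linear number. García-Soriano et al. (2020) give a trade-off between calls and error for correlation clustering. On noise-free inputs to these problems, the error fraction vanishes with far fewer than $n^2$ calls. Theorem 3 rules this out for partial orders. Liu et al. (2023) predict linguistic structures in linear time by intersecting total orders, which replaces the pairwise classifier altogether.

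Exact recovery of a partial order from noise-free comparisons is studied by Heitzig (2002) and, for bounded width, by Daskalakis et al. (2011). That two-layer orders hide $n^2/4$ independent bits is classical (Kleitman and Rothschild, 1975), and our hard instances start from this fact.

Lemmas 1 and 2 adapt the known tools credited there, and the bypass count in Theorem 2 is the usual counting argument for weak regularity. To our knowledge, the directed form of Lemma 3, inequality (3), and the resulting thresholds are new.

## 6 Summary and future work

For arbitrary pairwise probabilities, linearly many calls bring a decoder arbitrarily close to ratio 5/8, and any fixed improvement beyond 5/8 requires quadratically many. The function $s$ gives the exact limiting guarantee for every lower bound on the optimum.

Two questions remain. First, the constant in our running time is doubly exponential in a power of $1/\eta$ even in Theorem 2, so a practical decoder needs a different search. Second, the instance that forces 5/8 uses probabilities that are not the marginals of a distribution over TDAGs. For true marginals, our results place the best subquadratic ratio between 5/8 and 3/4, and we have not determined it.

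## References

N. Ailon. 2012. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR*, 13.

N. Ailon and M. Mohri. 2008. An efficient reduction of ranking to classification. In *COLT*.

W. Cohen, R. Schapire, and Y. Singer. 1999. Learning to order things. *JAIR*, 10.

C. Daskalakis, R. Karp, E. Mossel, S. Riesenfeld, and E. Verbin. 2011. Sorting and selection in posets. *SIAM J. Comput.*, 40.

A. Frieze and R. Kannan. 1999. Quick approximation to matrices and applications. *Combinatorica*, 19.

Z. Füredi. 2015. A proof of the stability of extremal graphs, Simonovits' stability from Szemerédi's regularity. arXiv:1501.03129.

D. García-Soriano, K. Kutzkov, F. Bonchi, and C. Tsourakakis. 2020. Query-efficient correlation clustering. In *The Web Conference*.

O. Goldreich, S. Goldwasser, and D. Ron. 1998. Property testing and its connection to learning and approximation. *J. ACM*, 45.

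J. Heitzig. 2002. The asymptotic complexity of partial sorting. arXiv:math/0205049.

J. Hladký, A. Máthé, V. Patel, and O. Pikhurko. 2015. Poset limits can be totally ordered. *Trans. AMS*, 367.

J. Irmai, M. Moeller, and B. Andres. 2025. Algorithms for the preordering problem and their application to the task of jointly clustering and ordering the accounts of a social network. arXiv:2502.14536.

S. Janson. 2011. Poset limits and exchangeable random posets. *Combinatorica*, 31.

D. Kleitman and B. Rothschild. 1975. Asymptotic enumeration of partial orders on a finite set. *Trans. AMS*, 205.

T. Liu, A. Amini, M. Sachan, and R. Cotterell. 2023. Linear-time modeling of linguistic structure: An order-theoretic perspective. In *EMNLP*.

M. Manshadi, D. Gildea, and J. Allen. 2013. Plurality, negation, and quantification: Towards comprehensive quantifier scope disambiguation. In *ACL*, pages 64–72.

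E. Szemerédi. 1978. Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*, pages 399–401. CNRS.
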